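# Certifying a Curved Riemannian Metric from Noisy Squared Distances at Rate $N^{-1/4}$ in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct finite-sample error bars for a Riemannian metric fitted to similarity data. The data are $N$ pairs drawn from a known density, each with one response of mean $\rho^2$ and bounded variance. The true dissimilarity $\rho$ need only be bounded and satisfy the triangle inequality. The fitted metric must be smooth and have no parallel normal Jacobi fields, which is true generically and whenever the sectional curvature does not vanish. For such a metric we prove that the squared $L^2$ error of the fitted squared distances, up to scale, is bounded by a single *linear* functional of $\rho^2$. The resulting error bar is valid for every such $\rho$ and has size $O(N^{-1/4})$ when the fit is exact. Its constant depends on the metric and the dimension $d$, but its exponent does not. The exponent is optimal when the pairs lie within the injectivity radius. Some condition on curvature is necessary: for the Euclidean metric, every valid error bar has size at least of order $N^{-4/(d+7)}$.

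**Contents.** 1 Introduction. 2 Limitations and Open Directions. 3 Definitions and Assumptions. 4 Geodesic Defect. 5 Error Bars for the Fitted Metric. 6 Lower Bounds.

## 1 Introduction

Qiu and Dai (2023) estimate a Riemannian metric and its Christoffel symbols by local regression on noisy squared distances. Their theory assumes that the true dissimilarity is a smooth geodesic distance, and the method needs data that are dense in the space of pairs. Their applications, taxi travel times and images under a non-injective embedding, need not follow that model. The fitted geometry is assessed there by resampling, which reveals variability but not bias or misspecification. This leaves a basic question: can the data certify that a fitted geometry is right?

Regression theory suggests that they cannot. Without smoothness, honest confidence balls of radius $N^{-1/4}$ are available when the noise is Gaussian with known variance (Li, 1989; Baraud, 2004). Otherwise a rough regression function can pass for noise, and for binary responses distribution-free intervals do not shrink at all (Barber, 2020). Smoothness restores consistency, at rates that deteriorate with the dimension (Ingster and Suslina, 2003; Mukherjee and Sen, 2018).

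We show that the triangle inequality can replace both smoothness and knowledge of the noise. Let $z$ lie a fraction $\tau$ of the way along the *fitted* geodesic from $x$ to $y$. Then

$$\frac{\rho(x,z)^2}{\tau}+\frac{\rho(z,y)^2}{1-\tau}-\rho(x,y)^2\ \ge\ 0 .$$

The integral $Q(\rho)$ of this expression is linear in the regression function $\rho^2$. Under a known design it can therefore be estimated at rate $N^{-1/2}$ in any dimension. Our main result, Theorem 4.3, says that if the fitted metric has no parallel normal Jacobi fields, then

$$\min_{\kappa\ge0}\ \big\|\rho^2-\kappa\,dist^2\big\|_{L^2}^2\ \le\ C_0B^2\,Q(\rho)$$

for every $\rho\le B$ satisfying the triangle inequality. Here $dist$ is the fitted distance. The statistical conclusions are as follows.

- There is an error bar valid for all such $\rho$, of size $O(N^{-1/4})$ at an exact fit. If the truth is Riemannian and the pairs are short, its size is at most of order $N^{-1/4}$ plus the $L^2$ errors of the fitted metric and Christoffel symbols (Theorem 5.1).
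- In that Riemannian case, $Q$ is the mean squared error of the fitted geodesics up to an explicit factor, so this error has a root-$N$ confidence interval up to the same factor.
- The exponent $1/4$ is optimal for pairs within the injectivity radius. It is unattainable for the Euclidean metric once $d\ge10$ (Theorem 6.1). In terms of rates, a curved geometry is then easier to certify than a flat one.

The closest geometric results are those of Ohta (2003) and Lytchak (2012). They classify the maps from a Riemannian manifold to a metric space that preserve geodesics exactly, which corresponds to $Q=0$ for continuous pseudometrics. Theorem 4.3 is a quantitative counterpart. Defects of this type are standard in metric differentiation (e.g., Li and Naor, 2013). The form of our estimate and its use of Lipschitz truncation are in the spirit of Friesecke et al. (2002).

On the statistical side, Fefferman et al. (2020, 2025) and Huang et al. (2026a,b) estimate distances between latent points, and Vishwanath and Arias-Castro (2025) build confidence sets within a Euclidean model. Property testing of metrics (Bao et al., 2024; Tan and Teske, 2026) works with exact entries of a finite matrix. We know of no earlier error bar for a fitted Riemannian metric that remains valid under the triangle inequality alone.

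## 2 Limitations and Open Directions

The results certify a fit and do not speed up its estimation. The constant $C_0$ is determined by the fitted metric and the region, but we give no numerical value for it. It can be large in high dimension or for weak curvature. The test and the interval for geodesics in Theorem 5.1 do not use it.

Responses must be unbiased for $\rho^2$. This allows binary responses with identity link, but not the logistic or relative comparison models of Qiu and Dai (2023). The design density must be known, or estimated at the cost described after Theorem 5.1. Bounds on the metric tensor itself need a smoothness bound on the truth. For flat metrics we prove only a lower bound.

## 3 Definitions and Assumptions

Let $(\mathcal M,G)$ be a complete, connected, smooth Riemannian manifold of dimension $d\ge2$, with distance $dist$, Christoffel symbols $\Gamma$, curvature tensor $Rm$ and volume element $dx$. The metric $G$ is the one to be certified. If it was fitted, we condition on the training sample.

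Fix a radius $R>0$, a compact connected set $K$ with nonempty interior, and a relatively compact open set $U\supset K$. Let $U^+$ be the $R$-neighborhood of $U$, and for $A\subset\mathcal M$ write

$$\mathcal P_A=\{(x,y):x\in A,\ dist(x,y)<R\}.$$

On a closed manifold one may take $K=U=\mathcal M$, and a large $R$ then gives all pairs. The *error* of the fit is

$$\mathrm{Err}(\rho)=\|\rho^2-dist^2\|_{L^2(\mathcal P_K)}.$$

Almost every pair is joined by a unique minimizing geodesic $\gamma_{xy}:[0,1]\to\mathcal M$. Let $\nu$ be the equal mixture of the point mass at $1/2$ and the uniform law on $[1/3,2/3]$. The *geodesic defect* of $\rho$ is

$$Q(\rho)=\int_{\mathcal P_U}\int q_\tau\big(x,\gamma_{xy}(\tau),y\big)\,d\nu(\tau)\,dx\,dy,\qquad
q_\tau(x,z,y)=\frac{\rho(x,z)^2}{\tau}+\frac{\rho(z,y)^2}{1-\tau}-\rho(x,y)^2 .$$

Note that $Q(dist)=0$. With $v=\mathbf 1_{\mathcal P_K}dist^2/\|dist^2\|_{L^2(\mathcal P_K)}$, the *scale error* is $S(\rho)=\int v\,(\rho^2-dist^2)$. By orthogonal projection,

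$$\mathrm{Err}(\rho)^2=\min_{\kappa\ge0}\|\rho^2-\kappa\,dist^2\|^2_{L^2(\mathcal P_K)}+S(\rho)^2. \tag{3.1}$$

Each result below names the assumptions it uses.

**(A1)** For every unit-speed geodesic $\gamma$ with $\gamma(0)\in K$, there is $T>0$ such that $\gamma([0,T])\subset U$ and no nonzero Jacobi field along $\gamma|_{[0,T]}$ is both parallel and normal to $\gamma$.

**(A2)** The function $\rho:\mathcal M\times\mathcal M\to[0,\infty)$ is Borel, satisfies $\rho(x,y)\le\rho(x,z)+\rho(z,y)$ for all $x,y,z$, and is at most $B$ on $\mathcal P_{U^+}$.

**(A3)** The observations $(X_{u0},X_{u1},Y_u)$, $u=1,\dots,N$, are i.i.d. The pair $X_u=(X_{u0},X_{u1})$ has a known density $p$, bounded away from zero on $\mathcal P_{U^+}$. Moreover $\mathbb E(Y_u|X_u)=\rho(X_u)^2$ and $\operatorname{var}(Y_u|X_u)\le\sigma^2$. The upper bounds $\sigma$ and $B>R$ are known.

**(A4)** The function $\rho$ is the distance of a complete smooth metric $G^*$, with Christoffel symbols $\Gamma^*$ and minimizing geodesics $\gamma^*_{xy}$. For some $\lambda,\varrho>0$ with $\lambda\varrho^2\le1/4$, its sectional curvatures lie in $[-\lambda,\lambda]$, its injectivity radius exceeds $2\varrho$, and $R^2G^*\le\varrho^2G$ on $U^+$.

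Assumption (A2) requires no continuity, symmetry or vanishing on the diagonal. By Minkowski's inequality, the triangle inequality holds for the root mean square of a random travel time. It also holds for the root mean square distance between objects drawn independently from two fibers of a non-injective embedding. Assumption (A4) holds for any metric of bounded geometry once $R$ is small.

## 4 Geodesic Defect

The first two propositions show that $Q$ is observable and that (A1) is typical.

**Proposition 4.1** (linearity)**.** There is a bounded function $w$, determined by $(G,U,R)$ and vanishing outside $\mathcal P_{U^+}$, such that $Q(\rho)=\int w\rho^2$ for all $\rho$ satisfying (A2).

**Proposition 4.2** (genericity)**.** Assumption (A1) holds if no sectional curvature vanishes on $K$. For fixed $K$ and $U$, it holds on an open dense set of complete metrics in the Whitney $C^\infty$ topology.

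**Theorem 4.3** (rigidity)**.** Under (A1) there is $C_0=C_0(G,K,U,R)<\infty$ such that every $\rho$ satisfying (A2) obeys

$$\min_{\kappa\ge0}\|\rho^2-\kappa\,dist^2\|^2_{L^2(\mathcal P_K)}\le C_0B^2\,Q(\rho). \tag{4.1}$$

One constant serves for all smooth metrics in a $C^4$ neighborhood of $G$.

The inequality fails on Euclidean space, where every norm has zero defect. When the truth is Riemannian, the defect has a direct meaning.

**Proposition 4.4** (error of geodesics)**.** Under (A4), let

$$\mathrm{Geo}=\int_{\mathcal P_U}\int\frac{\rho\big(\gamma_{xy}(\tau),\gamma^*_{xy}(\tau)\big)^2}{\tau(1-\tau)}\,d\nu(\tau)\,dx\,dy .$$

Then $|Q(\rho)-\mathrm{Geo}|\le2\lambda\varrho^2\,\mathrm{Geo}$. Moreover, with $C=C(G,K,U,R,\varrho)$,

$$Q(\rho)^{1/2}+|S(\rho)|\le C\big(\|G^*-G\|_{L^2(U^+)}+\|\Gamma^*-\Gamma\|_{L^2(U^+)}\big). \tag{4.2}$$

For closed $\mathcal M$, an integer $\beta\ge2$ and $A>1$, let $\mathcal G_\beta$ be the set of smooth metrics with $\|G^*-G\|_{C^\beta}\le A$ and $G^*\ge G/A$.

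**Proposition 4.5** (error of tensors)**.** Let $\mathcal M$ be closed and $K=U=\mathcal M$. If $\rho$ is the distance of $G^*\in\mathcal G_\beta$, then, with $C=C(G,R,\beta,A)$,

$$\|G^*-G\|_{L^2}\le C\,\mathrm{Err}(\rho)^{\beta/(\beta+1)},\qquad\|\Gamma^*-\Gamma\|_{L^2}\le C\,\mathrm{Err}(\rho)^{(\beta-1)/(\beta+1)} .$$

### 4.1 Proofs

For $\xi\in T\mathcal M$, let $\gamma_\xi$ be the geodesic with initial velocity $\xi$. The geodesic flow $\phi_t\xi=\dot\gamma_\xi(t)$ preserves the natural volume $d\xi$. We identify $T_\xi T\mathcal M$ with the space of Jacobi fields along $\gamma_\xi$.

Let $\mathcal D$ be the open set of vectors based in $U$, with $0<|\xi|<R$, whose geodesics minimize beyond time $1$. The map $\xi\mapsto(\gamma_\xi(0),\gamma_\xi(1))$ is a diffeomorphism from $\mathcal D$ onto a subset of full measure in $\mathcal P_U$. Its Jacobian $\theta(\xi)$ is positive and bounded. Bishop's comparison theorem gives

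$$\theta(\xi)\le C\,\theta(\tau\xi),\qquad \xi\in\mathcal D,\quad 0<\tau\le1 . \tag{4.3}$$

The comparison theorems used in this section can be found in Petersen (2016).

*Proof of Proposition 4.1.* Push the volume on $\mathcal P_U$ forward by $(x,y)\mapsto(x,\gamma_{xy}(\tau))$. The image has a density $w_{0,\tau}$. It equals $\tau^{-d}\theta(\xi)/\theta(\tau\xi)$ at $(x,\exp_x\tau\xi)$ for $\xi\in\mathcal D$, and is zero elsewhere. By (4.3) it is bounded uniformly in $\tau\in[1/3,2/3]$. Normal coordinates at $y$ show the same for the density $w_{1,\tau}$ of the image under $(x,y)\mapsto(\gamma_{xy}(\tau),y)$. Take

$$w=\int\Big(\frac{w_{0,\tau}}{\tau}+\frac{w_{1,\tau}}{1-\tau}\Big)d\nu(\tau)-\mathbf 1_{\mathcal P_U}.\qquad\square$$

*Proof of Proposition 4.2.* A parallel Jacobi field $E$ satisfies $Rm(E,\dot\gamma,\dot\gamma,E)=0$, which proves the first claim. A limit of parallel normal Jacobi fields of unit length is another such field. Hence a time $T$ that works for one initial vector works for nearby vectors and metrics. Compactness of the unit vectors over $K$ gives openness.

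For density, differentiate the identity above along $\gamma$. At any point of the segment we obtain independent vectors $a,e$ with

$$(\nabla^jRm)(e,a,a,e;a,\dots,a)=0,\qquad j=0,\dots,3d .$$

Fix $a,e$ and choose linear coordinates with $a=\partial_1$ and $e=\partial_2$. The $j$th equation contains $\partial_1^{j+2}G_{22}$ with coefficient $-1/2$, and this variable is absent from the earlier equations. So the equations have codimension $3d+1$ among $(3d+2)$-jets of metrics. Letting $(a,e)$ vary gives a semialgebraic set of jets of codimension at least $d+1$. By Thom's jet transversality theorem, a residual set of metrics avoids it at every point. These metrics satisfy (A1) with small $T$. $\square$

The proof of the theorem uses two published facts about a Euclidean ball $O$. As usual, $H^{-1}(O)$ is the dual of $H_0^1(O)$.

- *Lipschitz truncation* (Acerbi and Fusco, 1988; Diening et al., 2008). For $\psi\in H_0^1(O)$ and $\eta>0$, there is a Lipschitz $\tilde\psi$ vanishing on $\partial O$ with $\|\tilde\psi\|_{W^{1,\infty}}\le\eta$ and $|\{\tilde\psi\ne\psi\}|\le C_O\,\eta^{-2}\|\psi\|_{H^1}^2$.
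- *Nečas' inequality* (Nečas, 1966). If $F\in L^2(O)$ has mean $F_O$, then $\|F-F_O\|_{L^2(O)}\le C_O\|\nabla F\|_{H^{-1}(O)}$.

*Proof of Theorem 4.3.* Rescale $\rho$ so that $B=1$, and fix any $\delta>0$ with $\delta^2\ge Q(\rho)$. All neighborhoods below, and all constants implicit in $\lesssim$ and $O(\cdot)$, are independent of $\rho$ and $\delta$.

Write $a=\rho(x,z)$, $b=\rho(z,y)$ and $c=\rho(x,y)$. Expanding squares gives

$$q_\tau(x,z,y)=\frac{(a-\tau c)^2}{\tau}+\frac{(b-(1-\tau)c)^2}{1-\tau}+2c(a+b-c).$$

The last term is nonnegative by the triangle inequality. So for *any* three points with $a,b,c\le1$,

$$|a^2-\tau^2c^2|^2+|b^2-(1-\tau)^2c^2|^2\le4\,q_\tau(x,z,y). \tag{4.4}$$

Put $L(\xi)=\rho(\gamma_\xi(0),\gamma_\xi(1))^2$ and $F(\xi)=L(\xi)/|\xi|^2$. We will show that $F$ is nearly constant by bounding all its derivatives in $H^{-1}$. Fix $r<R$ smaller than the injectivity radius on $\overline U$, and let $\mathcal D_r=\{\xi\in\mathcal D:|\xi|<r\}$. On $\mathcal D_r$ the Jacobian $\theta$ is bounded below.

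**Step 1: approximate invariance.** Let $\xi_0\in\mathcal D_r$, $s\in(0,1]$ and $t\ge0$, with $\gamma_{\xi_0}([0,t])\subset U$. We claim that on some neighborhood $O$ of $\xi_0$,

$$\|F(s\phi_t\,\cdot)-F\|_{L^2(O)}\lesssim\delta, \tag{4.5}$$

and that for $t=0$ the bound is uniform in $s\in[3/4,1]$.

By (4.4), for every $O\Subset\mathcal D_r$,

$$\int_{1/3}^{2/3}\Big(\|F(\tau\,\cdot)-F\|^2_{L^2(O)}+\|F((1-\tau)\phi_\tau\,\cdot)-F\|^2_{L^2(O)}\Big)d\tau\lesssim\delta^2. \tag{4.6}$$

If $s\in[3/4,1]$ and $\tau\in[1/3,1/2]$, then $\tau/s\in[1/3,2/3]$ and

$$|F(s\xi)-F(\xi)|\le|F(\tau\xi)-F(\xi)|+|F\big((\tau/s)s\xi\big)-F(s\xi)| .$$

Square, average over $\tau$, and apply (4.6) on $O$ and on $sO$. This proves the uniform statement, and iteration covers every $s\in(0,1]$.

Next let $t\le1/4$ and $\xi'=(1-t)\phi_t\xi$. For $\tau\in[1/2,2/3]$, the number $\tau'=(\tau-t)/(1-t)$ lies in $[1/3,2/3]$, and $(1-\tau)\phi_\tau\xi=(1-\tau')\phi_{\tau'}\xi'$. The same argument, with the second term of (4.6), bounds $F(\xi')-F(\xi)$ in $L^2$. The scaling case bounds $F(\xi')-F(\phi_t\xi)$. Finitely many such steps give (4.5).

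Call a smooth vector field $W$, defined near $\xi_0$, *controlled at* $\xi_0$ if $\|WF\|_{H^{-1}(O)}\lesssim\delta$ on some neighborhood $O$ of $\xi_0$. This does not depend on coordinates. Sums and smooth multiples of controlled fields are controlled. Further, let $\Theta=s\phi_t$ be as in (4.5), and let $W$ be controlled at $\Theta\xi_0$. Then $\Theta^*W$ is controlled at $\xi_0$, because

$$(\Theta^*W)F=(WF)\circ\Theta+(\Theta^*W)(F-F\circ\Theta). \tag{4.7}$$

**Step 2: moving the midpoint.** For $\xi\in\mathcal D_r$ and $e\in T_{\gamma_\xi(1/2)}\mathcal M$, let $J_0^e,J_1^e$ be the Jacobi fields with

$$J_0^e(0)=0,\qquad J_1^e(1)=0,\qquad J_0^e(1/2)=J_1^e(1/2)=e .$$

The sums $J_0^e+J_1^e$ form a smooth subbundle $\mathcal H$ of rank $d$. The affine functions $\langle J_0^e,\dot\gamma\rangle$ and $\langle J_1^e,\dot\gamma\rangle$ have opposite slopes, so $\mathcal H$ is tangent to the level sets of $|\xi|$. We claim that every smooth section of $\mathcal H$ is controlled at every $\xi_0\in\mathcal D_r$.

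Take a small coordinate ball $O\subset\mathbb R^{2d}$ around $\xi_0$, with Lebesgue measure, and take coordinates near $\gamma_{\xi_0}(1/2)$. Write $x,z,y$ for the points of $\gamma_\xi$ at times $0,1/2,1$. Set $L_0(\xi)=\rho(x,z)^2$ and $L_1(\xi)=\rho(z,y)^2$.

Both $\xi\mapsto(x,z)$ and $\xi\mapsto(z,y)$ are local diffeomorphisms. For small $e\in\mathbb R^d$, let $f_0(\xi,e)$ be the vector corresponding to $(x,z+e)$ under the first. Let $f_1(\xi,e)$ be the vector corresponding to $(z+e,y)$ under the second. Then $f_i(\xi,0)=\xi$, and the matrix $M_i(\xi)=\partial_ef_i(\xi,0)$ sends $e$ to $J_i^e$.

Let $\psi:O\to\mathbb R^d$ be Lipschitz and vanish on $\partial O$, with $\|\psi\|_{W^{1,\infty}}\le\eta$ for a small constant $\eta$. Define $\Psi_i(\xi)=f_i(\xi,\psi(\xi))$ on $O$, and extend it by the identity. Then $\Psi_i-\mathrm{id}$ has Lipschitz constant at most $1/2$. Hence $\Psi_i$ maps $O$ onto itself, is bi-Lipschitz, and satisfies

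$$\det D\Psi_i=1+\operatorname{div}(M_i\psi)+O\big(|\psi|^2+|D\psi|^2\big).$$

Consider the defect of the displaced triples,

$$I(\psi)=\int_Oq_{1/2}\big(x,z+\psi(\xi),y\big)=\int_O\big(2L_0\circ\Psi_0+2L_1\circ\Psi_1-L\big).$$

We have $I(0)\lesssim\delta^2$, since $\nu$ has an atom at $1/2$. Applying (4.4) to the displaced triples gives

$$\|L_i\circ\Psi_i-L/4\|_{L^2(O)}^2\le4I(\psi). \tag{4.8}$$

This inequality takes the place of any regularity of $\rho$. By change of variables, $\int_OL_i=\int_O(L_i\circ\Psi_i)\det D\Psi_i$. Together with (4.8) and $L_i\le1$, this yields

$$\int_O(L_i\circ\Psi_i-L_i)=-\frac14\int_OL\operatorname{div}(M_i\psi)+O\Big(I(\psi)^{1/2}\|\psi\|_{H^1}+\|\psi\|_{H^1}^2\Big).$$

Let $\Lambda(\psi)=\int_OL\operatorname{div}\big((M_0+M_1)\psi\big)$. Summing over $i$,

$$\tfrac12\Lambda(\psi)\le I(0)-I(\psi)+CI(\psi)^{1/2}\|\psi\|_{H^1}+C\|\psi\|_{H^1}^2\le I(0)+C'\|\psi\|_{H^1}^2 .$$

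The same holds for $-\psi$. Therefore

$$|\Lambda(\psi)|\lesssim\delta^2+\|\psi\|_{H^1}^2\qquad\text{whenever }\|\psi\|_{W^{1,\infty}}\le\eta . \tag{4.9}$$

Now take any $\psi\in H_0^1(O;\mathbb R^d)$ with $\|\psi\|_{H^1}=\delta$, and let $\tilde\psi$ be its Lipschitz truncation at level $\eta$. The two functions and their derivatives agree outside a set of measure $O(\delta^2)$. Hence $\|\tilde\psi\|_{H^1}\lesssim\delta$, and $\|\psi-\tilde\psi\|_{W^{1,1}}\lesssim\delta^2$ by Cauchy–Schwarz. Since $L\le1$, (4.9) gives

$$|\Lambda(\psi)|\le|\Lambda(\tilde\psi)|+C\|\psi-\tilde\psi\|_{W^{1,1}}\lesssim\delta^2 .$$

By linearity, $|\Lambda(\psi)|\lesssim\delta\|\psi\|_{H^1}$ on all of $H_0^1$. This says that $\|WL\|_{H^{-1}(O)}\lesssim\delta$ for each column $W$ of $M_0+M_1$. The columns form a frame of $\mathcal H$, and $WF=|\xi|^{-2}WL$. The claim follows.

**Step 3: curvature supplies the other directions.** Let $\xi_0\in\mathcal D_r$ be based in $K$. We claim that every smooth vector field is controlled at $\xi_0$.

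Let $\gamma=\gamma_{\xi_0}$, and let $[0,T]$ be the interval from (A1) in this parametrization. The tangent space to the level set of $|\xi|$ is $\mathcal Z=\{J:\langle J',\dot\gamma\rangle=0\}$, of dimension $2d-1$. It contains each space $\mathcal Z_t=\{J:J'(t)=0\}$.

The Wronskian $\langle J,E'\rangle-\langle J',E\rangle$ is constant in time and is a nondegenerate form on Jacobi fields. A field $E$ annihilates $\mathcal Z_t$ exactly when $E'(t)=0$. So the common annihilator of the $\mathcal Z_t$, $t\in[0,T]$, consists of the parallel Jacobi fields. By (A1) these are the multiples of $\dot\gamma$. Counting dimensions, we find $t_1,\dots,t_m\in[0,T]$ with

$$\mathcal Z_{t_1}+\dots+\mathcal Z_{t_m}=\mathcal Z .$$

Pull back $\mathcal H$ by $s\phi_{t_k}$. At $\xi_0$, the resulting space consists of the sums $J=J_0+J_1$ of Jacobi fields along $\gamma$ with $J_0(t_k)=0$, $J_1(t_k+s)=0$, and a common value $e$ at $\bar t=t_k+s/2$. The Jacobi equation gives

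$$J_0'(\bar t)=2e/s+O(s|e|),\qquad J_1'(\bar t)=-2e/s+O(s|e|).$$

Thus $J(\bar t)=2e$ and $J'(\bar t)=O(s|e|)$, and this subspace of $\mathcal Z$ converges to $\mathcal Z_{t_k}$ as $s\to0$. Fix $s$ so small that the $m$ subspaces span $\mathcal Z$. The pulled-back bundles then contain a frame for the tangent spaces of the level sets near $\xi_0$. By Step 2 and (4.7), every field tangent to the level sets is controlled at $\xi_0$.

The radial direction remains. Write $\xi=h\omega$ with $|\omega|=1$, and work on a small product neighborhood where $h$ ranges over $(h_0,h_1)$ with $h_0\ge3h_1/4$. Let $\bar F(\omega)$ be the average of $F$ over $h$. The uniform case of (4.5) gives $\|F-\bar F\|_{L^2}\lesssim\delta$. Hence $\partial_hF=\partial_h(F-\bar F)$ is $O(\delta)$ in $H^{-1}$, which proves the claim.

**Step 4: from local to global.** By Step 3 and Nečas' inequality, each vector of the shell

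$$\mathcal A=\{\xi\text{ based in }K:\ r/4\le|\xi|\le r/2\}$$

has a neighborhood $O$ with $\|F-F_O\|_{L^2(O)}\lesssim\delta$. The shell is compact, and it is connected because $K$ is connected and $d\ge2$. In a finite subcover, the means over overlapping sets differ by $O(\delta)$. So $\|F-\kappa\|_{L^2(\mathcal A)}\lesssim\delta$ for some $\kappa\ge0$.

Let $g(\xi)=L(\xi)-\kappa|\xi|^2$. By (4.4), $|g(\xi/2)-g(\xi)/4|^2\le4q_{1/2}$ on $\mathcal D$. Let $V(s)$ be the integral of $g^2\,d\xi$ over the vectors of $\mathcal D$ based in $K$ with $|\xi|\le s$. Substituting $\xi/2$ for $\xi$ gives

$$V(r/4)\le2^{-d-3}\,V(r/2)+C\delta^2 .$$

The shell estimate gives $V(r/2)\le V(r/4)+C\delta^2$. These integrals are finite, so $V(r/2)\lesssim\delta^2$.

Define $\tilde V$ in the same way with the measure $\theta\,d\xi$. Then $\tilde V(r/2)\lesssim\delta^2$. From $g(\xi)^2\le32\,g(\xi/2)^2+128\,q_{1/2}$ and (4.3) we get $\tilde V(2s)\lesssim\tilde V(s)+\delta^2$. After finitely many doublings,

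$$\|\rho^2-\kappa\,dist^2\|^2_{L^2(\mathcal P_K)}=\tilde V(R)\lesssim\delta^2 .$$

Letting $\delta^2\downarrow Q(\rho)$ proves (4.1).

Finally, the proof chose finitely many balls, times and scales, subject to conditions that persist under small perturbations of $G$. Its constants involve only these choices, the independence of the frames in Step 3, curvature bounds, and three derivatives of the geodesic flow on a compact set. All are uniform on a small $C^4$ neighborhood of $G$. $\square$

*Proof of Proposition 4.4.* Norms and covariant derivatives of vectors in this proof refer to $G^*$. Let $H_x$ be the Hessian of $\rho(x,\cdot)^2/2$. By Hessian comparison,

$$\|H_x-\mathrm{Id}\|\le\lambda s^2/2\quad\text{at distance }s\le2\varrho\text{ from }x. \tag{4.10}$$

The curve $\gamma=\gamma_{xy}$ has speed at most $\varrho$. So $z=\gamma(\tau)$ and $z^*=\gamma_{xy}^*(\tau)$ are at most $2\varrho\min(\tau,1-\tau)\le\varrho$ apart, and the segment between them stays within $2\varrho$ of $x$ and $y$. The function $q_\tau(x,\cdot,y)$ attains its minimum $0$ at $z^*$. Taylor's formula along the segment and (4.10) show that $q_\tau(x,z,y)$ equals $\rho(z,z^*)^2/(\tau(1-\tau))$ up to relative error $2\lambda\varrho^2$. Integration gives the first claim.

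For (4.2), let $\mathcal E=\int_0^1|\dot\gamma|^2dt$, so that $q_\tau\le\mathcal E-\rho(x,y)^2$. Let $P(t)$ be the gradient of $\rho(x,\cdot)^2/2$ at $\gamma(t)$, and put $Z=t\dot\gamma-P$. Differentiating $\rho(x,\gamma(t))^2/t$ shows that

$$\mathcal E-\rho(x,y)^2=\int_0^1|Z(t)|^2\,t^{-2}dt .$$

Since $H_xP=P$, we have $D_tZ=tD_t\dot\gamma+(\mathrm{Id}-H_x)Z/t$, and $\|\mathrm{Id}-H_x\|\le t^2/8$ by (4.10). Gronwall's inequality gives $|Z(t)|\le2t\int_0^1|D_t\dot\gamma|$. Therefore

$$0\le\mathcal E-\rho(x,y)^2\le\min\Big\{\varrho^2,\ 4\int_0^1|D_t\dot\gamma|^2dt\Big\}.$$

This bounds $q_\tau$, and it also gives

$$|\rho^2-dist^2|(x,y)\le\int_0^1|(G^*-G)(\dot\gamma,\dot\gamma)|\,dt+2\varrho\Big(\int_0^1|D_t\dot\gamma|^2dt\Big)^{1/2}.$$

Here $D_t\dot\gamma=(\Gamma^*-\Gamma)(\dot\gamma,\dot\gamma)$. Because $\theta$ is bounded and $\phi_t$ preserves $d\xi$, every $f\ge0$ satisfies $\int_{\mathcal P_U}f(\gamma_{xy}(t))\,dx\,dy\le C\int_{U^+}f$. Integrating the bounds above and using $|S|\le\mathrm{Err}$ proves (4.2). $\square$

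*Proof of Proposition 4.5.* Metrics in $\mathcal G_\beta$ have bounded curvature and diameter, and volume bounded below. By Cheeger's lemma their injectivity radii are bounded below. So there is $r_1<R$ such that on $\{r_1/2\le dist\le r_1\}$ the functions $f=\rho(\cdot,y)$ and $f_0=dist(\cdot,y)$ are smooth, with two uniformly bounded derivatives in $x$.

Let $H=(G^*)^{-1}-G^{-1}$, and identify vectors with covectors using $G$. Let $\omega=-df_0$ be the unit direction from $x$ to $y$. The two eikonal equations give

$$H(\omega,\omega)=(G^*)^{-1}\big(df_0+df,\ d(f_0-f)\big). \tag{4.11}$$

For a symmetric tensor $T$, the fourth moments of the unit sphere give

$$\langle H,T\rangle=\frac d2\operatorname{avg}_\omega\Big[H(\omega,\omega)\big\{(d+2)T(\omega,\omega)-\operatorname{tr}T\big\}\Big].$$

Write this average as an integral over $y$ against a smooth kernel supported in the annulus. Then insert (4.11), integrate over $x$, and integrate by parts in $x$. For every smooth tensor field $T$ we obtain

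$$\Big|\int\langle H,T\rangle\Big|\le C\|T\|_{H^1}\|\rho-dist\|_{L^2(r_1/2\le dist\le r_1)}\le C\|T\|_{H^1}\mathrm{Err}(\rho).$$

Thus $\|H\|_{H^{-1}}\le C\,\mathrm{Err}(\rho)$, while $\|H\|_{H^\beta}\le C$. Interpolation gives $\|H\|_{H^j}\le C\,\mathrm{Err}(\rho)^{(\beta-j)/(\beta+1)}$ for $j=0,1$. These two norms dominate $\|G^*-G\|_{L^2}$ and $\|\Gamma^*-\Gamma\|_{L^2}$ respectively. $\square$

## 5 Error Bars for the Fitted Metric

The procedure uses two weighted means of the residuals and has no bandwidth:

$$\hat Q=\frac1N\sum_{u=1}^N\frac{w(X_u)}{p(X_u)}\big(Y_u-dist(X_u)^2\big),\qquad
\hat S=\frac1N\sum_{u=1}^N\frac{v(X_u)}{p(X_u)}\big(Y_u-dist(X_u)^2\big).$$

For a level $\alpha\in(0,1/2)$, set

$$t_N^2=\frac{\sigma^2+B^4}{\alpha N}\int_{\mathcal P_{U^+}}\frac{w^2+v^2}{p},\qquad
\hat E=\Big\{C_0B^2(\hat Q+t_N)_++\big(|\hat S|+t_N\big)^2\Big\}^{1/2}.$$

**Theorem 5.1.** Under (A1), (A2) and (A3), for every $N$ the following hold together with probability at least $1-\alpha$.

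(a) *Coverage.* $\mathrm{Err}(\rho)\le\hat E$.

(b) *Size.* $\hat E\le C\big(Q(\rho)^{1/2}+|S(\rho)|+N^{-1/4}\big)$. In particular $\hat E\le CN^{-1/4}$ if $\rho=dist$. If (A4) also holds, then

$$\hat E\le C\big(\|G^*-G\|_{L^2(U^+)}+\|\Gamma^*-\Gamma\|_{L^2(U^+)}+N^{-1/4}\big).$$

(c) *Testing.* The rule "reject when $\max(\hat Q,|\hat S|)>t_N$" accepts if $\rho=dist$, and rejects if $\mathrm{Err}(\rho)^2>2C_0B^2t_N+4t_N^2$.

(d) *Geodesics.* If (A4) also holds, then

$$\frac{\hat Q-t_N}{1+2\lambda\varrho^2}\le\mathrm{Geo}\le\frac{\hat Q+t_N}{1-2\lambda\varrho^2}.$$

The constants $C$ depend only on $G,K,U,R,p,B,\sigma,\alpha$, and on $\varrho$ where (A4) is used.

*Proof.* By Proposition 4.1, $\mathbb E\hat Q=Q(\rho)-Q(dist)=Q(\rho)$. Also $\mathbb E\hat S=S(\rho)$. On $\mathcal P_{U^+}$ the residual has conditional second moment at most $\sigma^2+B^4$, so $\operatorname{var}\hat Q+\operatorname{var}\hat S\le\alpha t_N^2$. By Chebyshev's inequality, with probability at least $1-\alpha$,

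$$|\hat Q-Q(\rho)|\le t_N\quad\text{and}\quad|\hat S-S(\rho)|\le t_N .$$

Theorem 4.3 and (3.1) give $\mathrm{Err}(\rho)^2\le C_0B^2Q(\rho)+S(\rho)^2$, which implies (a) and (c) on this event. On the same event, $\hat E^2\le C_0B^2(Q+2t_N)+(|S|+2t_N)^2$ with $t_N=O(N^{-1/2})$. This and Proposition 4.4 give (b) and (d). $\square$

In the setting of Proposition 4.5, it follows that $C\hat E^{\beta/(\beta+1)}$ and $C\hat E^{(\beta-1)/(\beta+1)}$ are error bars for the metric tensor and the Christoffel symbols, valid over $\mathcal G_\beta$. At an exact fit their orders are $N^{-\beta/(4\beta+4)}$ and $N^{-(\beta-1)/(4\beta+4)}$.

When $\mathcal M$ is closed and $K=U=\mathcal M$, the density may also be estimated. Replace $p$ in $\hat Q$ and $\hat S$ by an independent estimate $\hat p$ bounded away from zero, and let $\zeta=\|p/\hat p-1\|_{L^2(\mathcal P_K)}$. The variances remain $O(1/N)$, and Cauchy–Schwarz bounds both biases by $C\zeta\,\mathrm{Err}(\rho)$. After enlarging $t_N$ by a constant factor, the proof gives $\mathrm{Err}^2\le C(\hat E^2+\zeta\,\mathrm{Err}+\zeta^2)$. Hence $\mathrm{Err}\le C(\hat E+\zeta)$. Estimating $p$ requires no responses.

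## 6 Lower Bounds

Call a statistic *valid* for a loss over a class if, under every member of the class, it is at least the loss with probability at least $1-\alpha$. Say that it has *size at least* $s_N$ if, for some $c>0$ and all large $N$, it exceeds $cs_N$ with probability at least $1-2\alpha$ when $\rho=dist$.

**Theorem 6.1.** Assume (A3), with $p$ bounded and vanishing outside $\mathcal P_{U^+}$.

(a) Let $R$ be smaller than the injectivity radius on $\overline{U^+}$, and let the noise be Gaussian with known variance $\sigma^2>0$. Every statistic valid for $\mathrm{Err}$ over (A2) has size at least $N^{-1/4}$.

(b) Suppose in addition that $\mathcal M$ is closed, $K=U=\mathcal M$ and $d\ge4\beta+4$. Every statistic valid over $\mathcal G_\beta$ for $\|G^*-G\|_{L^2}$ has size at least $N^{-\beta/(4\beta+4)}$. For $\|\Gamma^*-\Gamma\|_{L^2}$ the size is at least $N^{-(\beta-1)/(4\beta+4)}$.

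(c) Let $(\mathcal M,G)$ be Euclidean $\mathbb R^d$, and let $Y_u\in\{0,B^2\}$. Every statistic valid for $\mathrm{Err}$ over (A2) has size at least $N^{-4/(d+7)}$.

The binary responses in (c) satisfy (A3) with $\sigma^2=B^4/4$. So for $d\ge10$, dropping (A1) makes the rate of Theorem 5.1 impossible for every procedure.

*Proof.* We use the standard mixture method (Ingster and Suslina, 2003). In each case we construct alternatives $\rho_\varepsilon$, indexed by $\varepsilon\in\{\pm1\}^m$, whose losses are at least $cs_N$. It suffices that their uniform mixture be within total variation distance $\alpha$ of the law under $\rho=dist$.

Let $P_\varepsilon$ and $P_0$ be the laws of one observation, and write $\Delta_\varepsilon=\rho_\varepsilon^2-dist^2$. Suppose that

$$\int\frac{dP_\varepsilon\,dP_{\varepsilon'}}{dP_0}\le1+h(\varepsilon,\varepsilon'),$$

where changing one sign changes $h$ by at most $b$. For independent uniform $\varepsilon,\varepsilon'$, the exponential moment bound for bounded differences (McDiarmid, 1989) shows that the $\chi^2$ divergence of the mixture satisfies

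$$1+\chi^2\le\mathbb E\,e^{Nh}\le\exp\big(N\,\mathbb Eh+N^2mb^2/4\big). \tag{6.1}$$

(a) Choose a coordinate cube $[0,1]^d$ in the interior of $K$ and a disjoint open set $O'$, so that their product lies in $\mathcal P_K$ and $|\partial_{x^1}dist^2|$ is bounded below on it. Divide the cube into $m=\ell^{-d}$ cells with corners $x_j$. Fix a nonzero $\chi_0\in C_c^\infty((0,1)^d)$, and put

$$\varphi_\varepsilon(x)=\sum_j\varepsilon_j\,\chi_0\Big(\frac{x-x_j}\ell\Big),\qquad\Phi_\varepsilon(x)=x+\delta\varphi_\varepsilon(x)e_1,\qquad\rho_\varepsilon(x,y)=dist(\Phi_\varepsilon x,\Phi_\varepsilon y).$$

Outside the cube, $\Phi_\varepsilon$ is the identity. For small $\delta$, each $\rho_\varepsilon$ satisfies (A2), whether or not $\Phi_\varepsilon$ is injective. Since $dist^2$ is smooth near the closure of $\mathcal P_{U^+}$,

$$\Delta_\varepsilon=\delta\big\{\varphi_\varepsilon(x)\partial_{x^1}+\varphi_\varepsilon(y)\partial_{y^1}\big\}dist^2+O(\delta^2),$$

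uniformly in $\ell$ and $\varepsilon$. Restricting to $[0,1]^d\times O'$ gives $\mathrm{Err}(\rho_\varepsilon)\ge c\delta$. Averaging over the signs gives $\mathbb E\Delta_\varepsilon=O(\delta^2)$.

For Gaussian noise, $\int dP_\varepsilon\,dP_{\varepsilon'}/dP_0=\int\exp(\Delta_\varepsilon\Delta_{\varepsilon'}/\sigma^2)\,p$. We may therefore take $h=\sigma^{-2}\int\Delta_\varepsilon\Delta_{\varepsilon'}p+C\delta^4$, and then $\mathbb Eh\le C\delta^4$. Changing one sign affects only pairs with an endpoint in one cell, so $b\le C\delta^2\ell^d$. By (6.1),

$$1+\chi^2\le\exp\big\{CN\delta^4(1+N\ell^d)\big\}.$$

Take $\ell^d\le1/N$ and $\delta=aN^{-1/4}$ with a small constant $a$.

(b) Use the same construction with $1/\ell=\lceil N^{1/(4\beta+4)}\rceil$. Then $\ell^d\le1/N$ because $d\ge4\beta+4$, and $\|\Phi_\varepsilon-\mathrm{id}\|_{C^{\beta+1}}\le Ca$. For small $a$, the map $\Phi_\varepsilon$ is a diffeomorphism and $\rho_\varepsilon$ is the distance of $G^*=\Phi_\varepsilon^*G\in\mathcal G_\beta$. The transformation rules give

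$$G^*_{11}-G_{11}=2\delta\,G_{11}\,\partial_1\varphi_\varepsilon+o(\delta/\ell),\qquad(\Gamma^*)^1_{11}-\Gamma^1_{11}=\delta\,\partial_1^2\varphi_\varepsilon+o(\delta/\ell^2).$$

The two losses are thus at least $c\delta/\ell$ and $c\delta/\ell^2$, which have the stated orders.

(c) Choose $m\asymp\ell^{1-d}$ smooth even functions $\chi_j$ on the unit sphere, supported in disjoint pairs of antipodal caps of radius $\ell$. Require $\int\chi_j^2\asymp\ell^{d-1}$ and $|\nabla^k\chi_j|\le C\ell^{-k}$ for $k\le2$. Define

$$n_\varepsilon(z)^2=|z|^2\Big(1+a\ell^2\sum_j\varepsilon_j\chi_j(z/|z|)\Big).$$

This function is $C^1$, and its Hessian away from the origin is $2\,\mathrm{Id}+O(a)$. For small $a$ it is convex, even, homogeneous of degree two and positive away from the origin. Hence $n_\varepsilon$ is a norm, and $\rho_\varepsilon(x,y)=n_\varepsilon(y-x)$ satisfies (A2) with $\mathrm{Err}(\rho_\varepsilon)\ge ca\ell^2$.

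For responses in $\{0,B^2\}$ we may take

$$h=\int\frac{\Delta_\varepsilon\Delta_{\varepsilon'}}{dist^2\,(B^2-dist^2)}\,p=\sum_j\varepsilon_j\varepsilon_j'c_j,\qquad0\le c_j\le Ca^2\ell^{d+3}.$$

Here $\mathbb Eh=0$, so (6.1) gives $1+\chi^2\le\exp(Ca^4N^2\ell^{d+7})$. Taking $\ell=N^{-2/(d+7)}$ and $a$ small completes the proof. $\square$

The total variation bound in (a) applies equally to tests. With Theorem 5.1(c), it shows that under (A1) and the conditions of (a), the minimax separation rate in $\mathrm{Err}$ for testing $\rho=dist$ against the class (A2) is exactly $N^{-1/4}$ for every $d\ge2$.
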